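\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\dmax}{d_{\max}}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof of the Regret Bound for Contextual Bandits\\
with General Function Approximation and Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

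\begin{abstract}
We give a short proof of the theorem of Levy, Erez, Cohen and Mansour on contextual bandits with $K$ actions, adversarial contexts and first-in-first-out delays. The theorem bounds the expected regret over $T$ rounds by $O(\sqrt{KTR}+\sqrt{\dmax D\beta})$, where $R$ and $\beta$ bound the regret and the movement of an online regression oracle, and $\dmax$ and $D$ are the largest and the total delay. Our proof applies the usual one-round inequality for non-delayed contextual bandits to a shifted loss vector, after which the delays are handled by one double count. We also shorten the analysis of the Hedge oracle for a finite class $\F$, deriving its regret and its stability from a single moment bound. As a by-product, when the delays are fixed in advance, the delay term for this oracle improves from $\sqrt{\dmax D\log|\F|}$ to $\min\{\sqrt{D\log|\F|},\,\dmax\log|\F|\}$.
\end{abstract}

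\section{Introduction}

In a contextual multi-armed bandit (CMAB), a learner repeatedly sees a context, picks one of $K$ actions, and learns the loss of that action only. When the contexts are too many to treat separately, the learner can model the mean loss by a function class $\F$ and leave the fitting to an online regression oracle. Foster and Rakhlin~\cite{FR20} showed that an oracle with square-loss regret $R$ yields bandit regret $O(\sqrt{KTR})$, even against adversarial contexts.

In applications, losses are often reported late. A recommender system, for instance, serves many users before it learns whether the first one made a purchase. The learner must then act on a \emph{stale} predictor, while the oracle's guarantee concerns the \emph{fresh} predictor, trained on all earlier rounds. Levy, Erez, Cohen and Mansour~\cite{LECM25} proved that if the oracle is stable and feedback arrives in first-in-first-out (FIFO) order, staleness adds a term to the regret that does not depend on $K$. Their proof splits the regret into five terms and redoes the bandit analysis across them. We ask: \emph{does the delayed bound already follow from the non-delayed analysis?}

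It does. The non-delayed analysis rests on a one-round inequality that holds for every loss vector, not just the true one. We apply it to
\[
\text{true loss}\;+\;\text{stale predictor}\;-\;\text{fresh predictor}.
\]
The error of the stale predictor on this shifted loss equals the error of the fresh predictor on the true loss, which the oracle controls. Undoing the shift costs at most twice the distance between the two predictors.

\medskip
\noindent\textbf{Summary of contributions.}

(1) We prove the main theorem of \cite{LECM25} (their Theorem~4.6) for the same algorithm, learning rate and assumptions, with explicit constants (Theorem~\ref{thm:main}). The whole proof is Lemma~\ref{lem:round} and Section~\ref{sec:analysis}. Like the original, it uses an optimality condition, AM--GM and Cauchy--Schwarz. The substitution above replaces the five-term decomposition. There is no initial phase to treat separately, the oracle's regret bound is used once, and no inverse probabilities are carried from one lemma to another.

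(2) For finite $\F$, the bound in \cite{LECM25} also requires showing that the Hedge oracle is accurate and stable, which is done there by two second-order expansions. We obtain both properties from one application of Hoeffding's lemma (Lemma~\ref{lem:hedge}).

(3) The shorter arguments give more. For the Hedge oracle and delays fixed in advance, the delay term drops to $\min\{\sqrt{D\log|\F|},\,\dmax\log|\F|\}$ (Theorem~\ref{thm:sharp}). In this case the factor $\sqrt{\dmax}$ can therefore be removed, as asked in \cite{LECM25}. Items (1) and (2) do not depend on this result.

\subsection{Additional related work}

\noindent\textbf{Contextual MAB.}
Lemma~\ref{lem:round} is known. An inequality of this type was proved in \cite{FR20} for the sampling rule of Abe and Long~\cite{AL99}, and the log-barrier version is due to Foster, Gentile, Mohri and Zimmert~\cite[Lemmas~1 and~2]{FGMZ20}. We include a proof for completeness. Passing to a nearby loss vector is also how \cite{FGMZ20} treat misspecification. There the discrepancy enters the regression error as well and picks up a factor $\sqrt K$. Our shift is chosen so that it cancels from the regression error.

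\medskip
\noindent\textbf{Online learning with delayed feedback.}
Bounding delayed regret by non-delayed regret plus the drift of the predictions is the method of Joulani, Gy\"orgy and Szepesv\'ari~\cite{JGS16} in online convex optimization, recently extended by Ryabchenko, Attias and Roy~\cite{RAR26}. Our drift term is the one in \cite{LECM25}, whose proof is the only earlier proof of Theorem~\ref{thm:main} that we know. Delay penalties that do not grow polynomially with $T$ are known for stochastic contexts~\cite{DHK11} and for stochastic multi-armed, linear and generalized linear bandits~\cite{JGS13,SZM26,HPF23}. A minimum like the one in item (3) appears for curved losses in \cite{QEZ25}.

\medskip
\noindent\textbf{Exponential weights.}
Our potential function is the standard one for aggregating forecasters~\cite{Vovk90,CL06}. The moment bound we use is an instance of the central condition~\cite{vE15}. Running exponential weights below the critical rate in order to control a divergence is familiar from the theory of tempered posteriors~\cite{Zhang06}.

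\section{Problem Setup}

\noindent\textbf{Contextual MAB.}
Let $\X$ be a context space, $\A=\{1,\dots,K\}$ the action set, and $\ell:\X\times\A\to[0,1]$ the unknown mean loss. In round $t=1,\dots,T$, a possibly adaptive adversary presents $x_t\in\X$, and the learner draws $a_t$ from a distribution $p_t$ on $\A$. Write $z_t=(x_t,a_t)$. A loss $y_t\in[0,1]$ with mean $\ell(z_t)$ is then drawn afresh.

Let $\Hist_t$ denote everything determined before $a_t$ is drawn. This includes $x_t$, $p_t$, all earlier losses whether delivered or not, and any random seed of the oracle. Thus $a_t\sim p_t$ given $\Hist_t$, and
\begin{equation}\label{eq:noise}
\E[y_t\mid \Hist_t,a_t]=\ell(z_t).
\end{equation}

\noindent\textbf{Delayed feedback.}
The adversary also chooses integers $d_t\ge0$, and $y_t$ is delivered at the end of round $t+d_t$.\footnote{This is the protocol of \cite[Section~2]{LECM25}. Their pseudocode collects the feedback due in a round before acting. That is our protocol with delays $\max\{d_t-1,0\}$, which are no larger and still FIFO, so our bounds cover it too.} Put $D=\sum_t d_t$ and $\dmax=\max_t d_t$. If the delays are random, these symbols denote almost sure upper bounds. We may assume $t+d_t\le T$: replacing $d_t$ by $\min\{d_t,T-t\}$ changes no action, increases no delay and preserves FIFO order.

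\medskip
\noindent\textbf{Learning objective.}
With $\pi_\star(x)\in\argmin_a\ell(x,a)$, the regret is
\[
\Reg=\sum_{t=1}^T\bigl(\ell(x_t,a_t)-\ell(x_t,\pi_\star(x_t))\bigr).
\]
We write $\|\cdot\|_\infty$ for the supremum norm on $\X\times\A$ and $e_b$ for the $b$-th unit vector of $\R^K$.

\section{Warmup: One Round Without Delay}

Given $\gamma>0$ and predicted losses $g\in\R^K$, the \emph{log-barrier distribution} of $g$ is
\begin{equation}\label{eq:barrier}
\argmin_{p\in\Delta(\A)}\Bigl\{p\cdot g-\frac1\gamma\sum_a\log p(a)\Bigr\}.
\end{equation}

\begin{lemma}[\cite{FGMZ20}]\label{lem:round}
Let $p$ be the log-barrier distribution of $g$. For every $\theta\in\R^K$ and $b\in\A$,
\[
(p-e_b)\cdot\theta\le\frac K\gamma+\frac\gamma4\sum_a p(a)\bigl(\theta(a)-g(a)\bigr)^2.
\]
\end{lemma}

\begin{proof}
The barrier keeps every $p(a)$ positive, so $g(a)=\lambda+1/(\gamma p(a))$ for a Lagrange multiplier $\lambda$. Let $v=p-e_b$. Its entries sum to zero, so
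\[
v\cdot g=\frac1\gamma\Bigl(K-\frac1{p(b)}\Bigr).
\]
By AM--GM in each coordinate and the identity $\sum_a v(a)^2/p(a)=1/p(b)-1$,
\[
v\cdot(\theta-g)\le\frac1\gamma\Bigl(\frac1{p(b)}-1\Bigr)+\frac\gamma4\sum_a p(a)\bigl(\theta(a)-g(a)\bigr)^2.
\]
Add the two displays.
\end{proof}

\section{Online Function Approximation}

The learner has an online regression oracle for a possibly infinite class $\F$ of functions $\X\times\A\to[0,1]$. Let $\hat f_t:\X\times\A\to[0,1]$ be the oracle's output on the examples $(z_1,y_1),\dots,(z_{t-1},y_{t-1})$. This fresh predictor is determined by $\Hist_t$, although the learner may not know it in round $t$. The following assumptions are those of \cite{LECM25}. We need the two oracle bounds only for the examples generated by the interaction.

\begin{assumption}[Realizability]\label{as:real}
$\ell\in\F$.
\end{assumption}

\begin{assumption}[Oracle regret]\label{as:regret}
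$\E\sum_{t=1}^T(\hat f_t(z_t)-\ell(z_t))^2\le R$ for a known $R>0$.
\end{assumption}

\begin{assumption}[Stability]\label{as:stable}
$\E\sum_{t=1}^T\|\hat f_{t+1}-\hat f_t\|_\infty^2\le\beta$.
\end{assumption}

\begin{assumption}[FIFO]\label{as:fifo}
The delivery time $t+d_t$ is nondecreasing in $t$.
\end{assumption}

\subsection{Algorithm: DA-FA}

Algorithm~\ref{alg:dafa} passes each example to the oracle on delivery and acts on the oracle's latest output.

\begin{algorithm}[ht]
\caption{Delay-Adapted Function Approximation (DA-FA) \cite{LECM25}}\label{alg:dafa}
\begin{algorithmic}[1]
\State \textbf{inputs:} a regression oracle and a learning rate $\gamma>0$.
\For{$t=1,\dots,T$}
\State Let $g_t$ be the oracle's current output, and observe $x_t$.
\State Draw $a_t$ from the log-barrier distribution $p_t$ of $g_t(x_t,\cdot)$, defined in \eqref{eq:barrier}.
\State Feed the oracle the examples $(z_s,y_s)$ with $s+d_s=t$, in increasing order of $s$.
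\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:real}--\ref{as:fifo}, Algorithm~\ref{alg:dafa} with $\gamma=\sqrt{KT/R}$ satisfies
\[
\E[\Reg]\le\tfrac54\sqrt{KTR}+2\sqrt{\dmax D\beta}.
\]
The bound also holds with $3D^{3/4}\sqrt\beta$ in place of the last term.
\end{theorem}

\subsection{Analysis}\label{sec:analysis}

The first step lets us measure the regression error of any predictor $h_t$ in place of the predictor $g_t$ that the algorithm uses.

\begin{lemma}[Shifted losses]\label{lem:shift}
For any bounded functions $h_t:\X\times\A\to\R$ determined by $\Hist_t$,
\[
\E[\Reg]\le\frac{KT}\gamma+\frac\gamma4\,\E\sum_{t=1}^T\bigl(h_t(z_t)-\ell(z_t)\bigr)^2+2\,\E\sum_{t=1}^T\|h_t-g_t\|_\infty.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:round} with $g=g_t(x_t,\cdot)$, $b=\pi_\star(x_t)$ and $\theta=(\ell+g_t-h_t)(x_t,\cdot)$. Since $\theta-g=(\ell-h_t)(x_t,\cdot)$ and $\|p_t-e_b\|_1\le2$, we get
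\[
(p_t-e_b)\cdot\ell(x_t,\cdot)\le\frac K\gamma+\frac\gamma4\sum_a p_t(a)\bigl(h_t(x_t,a)-\ell(x_t,a)\bigr)^2+2\|h_t-g_t\|_\infty.
\]
Take expectations, using $a_t\sim p_t$ given $\Hist_t$, and sum over $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $h_t=\hat f_t$ in Lemma~\ref{lem:shift}. By Assumption~\ref{as:regret}, the first two terms total at most $KT/\gamma+\gamma R/4=\frac54\sqrt{KTR}$.

For the third term, let $\tau_t=\min\{s:s+d_s\ge t\}\le t$. By FIFO, the oracle has received exactly the examples $1,\dots,\tau_t-1$ before round $t$, in that order. Hence $g_t=\hat f_{\tau_t}$, and
\begin{equation}\label{eq:count}
\tau_t\le s<t\quad\Longleftrightarrow\quad s<t\le s+d_s.
\end{equation}
So the $s$-th update of the oracle is missing in exactly $d_s$ rounds, and
\[
\sum_t\|\hat f_t-g_t\|_\infty\le\sum_t\sum_{s=\tau_t}^{t-1}\|\hat f_{s+1}-\hat f_s\|_\infty=\sum_s d_s\|\hat f_{s+1}-\hat f_s\|_\infty.
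\]
By Cauchy--Schwarz and Assumption~\ref{as:stable}, the right side has expectation at most $(\beta\,\E\sum_s d_s^2)^{1/2}$. The first bound follows from $\sum_s d_s^2\le\dmax D$.

For the second bound, FIFO gives $d_{s+j}\ge d_s-j$ for $0\le j\le d_s$. Thus $D\ge d_s^2/2$ for every $s$, so $\sum_s d_s^2\le\sqrt2\,D^{3/2}$. Finally, $2\cdot2^{1/4}<3$.
\end{proof}

\subsection{Regret and stability of the Hedge oracle}\label{sec:hedge}

Now let $2\le|\F|<\infty$. The oracle used in \cite{LECM25}, a version of Vovk's forecaster~\cite{Vovk90}, starts from the uniform distribution $q_1$ on $\F$ and sets
\[
\hat f_t=\sum_{f\in\F}q_t(f)\,f,\qquad q_{t+1}(f)\propto q_t(f)\,e^{-\eta(f(z_t)-y_t)^2}.
\]
We use two textbook inequalities (see, e.g., \cite{CL06}). Hoeffding's lemma states that $\E e^{\lambda\xi}\le e^{\lambda^2/8}$ for all real $\lambda$ if $\xi$ has mean zero and lies in an interval of length one. Pinsker's inequality states that $\mathrm{TV}(q,q')^2\le\frac12\mathrm{KL}(q\|q')$, where $\mathrm{TV}(q,q')=\frac12\|q-q'\|_1$.

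Under Assumption~\ref{as:real}, define
\[
\Delta_t(f)=f(z_t)-\ell(z_t),\qquad
\Phi_t=\E[-\log q_t(\ell)],\qquad
\rho_{s,t}=\log\sum_f\frac{q_t(f)^2}{q_s(f)}.
\]
The potential $\Phi_t$ is nonnegative and starts at $\log|\F|$. Its decrease pays for both the error and the movement of the oracle.

\begin{lemma}\label{lem:hedge}
Suppose that $\ell\in\F$ and $0<\eta\le1/2$. Then
\begin{align}
\E\sum_f q_t(f)\Delta_t(f)^2&\le\frac2\eta(\Phi_t-\Phi_{t+1}) &&(1\le t\le T),\label{eq:error}\\
\E\|\hat f_t-\hat f_s\|_\infty^2\le\tfrac12\E\rho_{s,t}&\le\Phi_s-\Phi_t &&(1\le s\le t\le T+1).\label{eq:move}
\end{align}
\end{lemma}

\begin{proof}
Divide the update factor of $f$ by that of $\ell$. The result is
\[
w_t(f)=\exp\bigl(2\eta\Delta_t(f)(y_t-\ell(z_t))-\eta\Delta_t(f)^2\bigr).
\]
By \eqref{eq:noise} and Hoeffding's lemma, for $k\in\{1,2\}$,
\begin{equation}\label{eq:moment}
\E[w_t(f)^k\mid\Hist_t,a_t]\le\exp\bigl(-k\eta(1-k\eta/2)\Delta_t(f)^2\bigr)\le1.
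\end{equation}
Put $W=w_s\cdots w_{t-1}$ and $Z_{s,t}=\sum_f q_s(f)W(f)$, so that $q_t=q_sW/Z_{s,t}$. Since $W(\ell)=1$, we have $\Phi_s-\Phi_t=\E[-\log Z_{s,t}]$.

The case $k=1$ of \eqref{eq:moment}, with $e^{-3x/4}\le1-x/2$ for $x\in[0,\frac12]$, gives \eqref{eq:error}:
\[
\Phi_t-\Phi_{t+1}\ge\E[1-Z_{t,t+1}]\ge\frac\eta2\,\E\sum_f q_t(f)\Delta_t(f)^2.
\]
The case $k=2$ and the tower rule give $\E\sum_f q_s(f)W(f)^2\le1$. By Jensen's inequality,
\[
\E\rho_{s,t}=\E\log\sum_f q_s(f)W(f)^2-2\,\E\log Z_{s,t}\le2(\Phi_s-\Phi_t).
\]
Finally, every $f$ takes values in $[0,1]$, so Pinsker's and Jensen's inequalities give
\[
\|\hat f_t-\hat f_s\|_\infty^2\le\mathrm{TV}(q_t,q_s)^2\le\tfrac12\mathrm{KL}(q_t\|q_s)\le\tfrac12\rho_{s,t}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:hedge}
If $\ell\in\F$ and $0<\eta\le1/2$, the Hedge oracle satisfies Assumptions~\ref{as:regret} and~\ref{as:stable} with $R=(2/\eta)\log|\F|$ and $\beta=\log|\F|$. Under FIFO, Algorithm~\ref{alg:dafa} with this oracle and $\gamma=\sqrt{KT/R}$ therefore satisfies
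\[
\E[\Reg]\le\tfrac54\sqrt{(2/\eta)KT\log|\F|}+2\sqrt{\dmax D\log|\F|}.
\]
\end{corollary}

\begin{proof}
By convexity, $(\hat f_t(z_t)-\ell(z_t))^2\le\sum_f q_t(f)\Delta_t(f)^2$. Sum \eqref{eq:error} over $t$, sum \eqref{eq:move} over consecutive pairs of rounds, and apply Theorem~\ref{thm:main}.
\end{proof}

The choice $\eta=1/18$ recovers Corollary~4.13 of \cite{LECM25}.

\medskip
\noindent\textbf{A sharper bound.}
So far we have used \eqref{eq:move} only for single steps, and Lemma~\ref{lem:shift} only with $h_t=\hat f_t$. Using them in full gives the following result, proved in Appendix~\ref{app:sharp}.

\begin{theorem}\label{thm:sharp}
In the setting of Corollary~\ref{cor:hedge}, suppose that the delay sequence is fixed in advance. It need not be known to the learner, and the contexts may be adaptive. Then
\[
\E[\Reg]\le\tfrac32\sqrt{(2/\eta)KT\log|\F|}+\min\bigl\{3\sqrt{D\log|\F|},\;6\dmax\log|\F|\bigr\}.
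\]
\end{theorem}

\noindent\textbf{Comparison with the lower bound.}
Corollary~C.5 of \cite{LECM25} states a lower bound of order $\sqrt{KT\log|\F|}+\sqrt{D\log|\F|}$. For constant $\eta$, the first bound in Theorem~\ref{thm:sharp} has this order, and the second can be smaller. For example, if $K$ and $|\F|$ are constant and the delays are about $\sqrt T$, the regret is $O(\sqrt T)$, while $\sqrt D$ is of order $T^{3/4}$. The reduction behind that lower bound repeats one realized loss vector throughout a block of rounds, which violates \eqref{eq:noise}. With freshly drawn losses, the lower bound cannot hold for all values of the parameters.

\section{Conclusions and Discussion}

The regret bound for DA-FA follows from the non-delayed one-round inequality by shifting the losses and counting how long each oracle update is missing. The sampling rule enters only through Lemma~\ref{lem:round}. Any rule that satisfies that lemma with another constant in place of $K$ therefore satisfies Theorem~\ref{thm:main} with that constant and the same delay term.

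For the Hedge oracle, a single potential bounds the movement over a whole window of rounds, and this removes the factor $\sqrt{\dmax}$. We have not improved the worst-case rate for a general stable oracle. It would be useful to find efficient oracles for infinite classes that satisfy a window bound like \eqref{eq:move}.

\appendix

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Let $R=(2/\eta)\log|\F|$ and $\delta_s=\Phi_s-\Phi_{s+1}$. Then $\delta_s\ge0$ by \eqref{eq:error}, and $\sum_s\delta_s\le\log|\F|$. The indices $\tau_t$ are now deterministic, so \eqref{eq:move} applies with $s=\tau_t$. We prove the two bounds separately.

\medskip
\noindent\textbf{The bound in terms of $D$.}
Put $n_t=t-\tau_t+d_t$. By \eqref{eq:count}, $\sum_t(t-\tau_t)=D$, so $\sum_t n_t=2D$. If $\tau_t\le s<t$, then \eqref{eq:count} and FIFO give $1\le d_s\le t+d_t-s\le n_t$. Each $s$ lies in exactly $d_s$ such windows, so
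\[
\sum_{t:\,\tau_t<t}\frac{\Phi_{\tau_t}-\Phi_t}{n_t}\le\sum_t\sum_{s=\tau_t}^{t-1}\frac{\delta_s}{d_s}\le\log|\F|.
\]
By \eqref{eq:move} and Cauchy--Schwarz with weights $n_t$,
\[
\E\sum_t\|\hat f_t-g_t\|_\infty\le\sum_{t:\,\tau_t<t}\sqrt{\Phi_{\tau_t}-\Phi_t}\le\sqrt{2D\log|\F|}.
\]
Lemma~\ref{lem:shift} with $h_t=\hat f_t$ now gives $\E[\Reg]\le\frac54\sqrt{KTR}+3\sqrt{D\log|\F|}$.

\medskip
\noindent\textbf{The bound in terms of $\dmax$.}
We cap the stale weights at twice the fresh ones and move the excess mass to $\ell$:
\[
\mu_t(f)=\min\{q_{\tau_t}(f),\,2q_t(f)\},\qquad h_t=\ell+\sum_f\mu_t(f)(f-\ell).
\]
The function $h_t$ is determined by $\Hist_t$. Since $\mu_t$ has total mass at most one, Cauchy--Schwarz gives
\[
\bigl(h_t(z_t)-\ell(z_t)\bigr)^2\le\sum_f\mu_t(f)\Delta_t(f)^2\le2\sum_f q_t(f)\Delta_t(f)^2.
\]
By \eqref{eq:error}, these errors sum to at most $2R$ in expectation.

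Next, $g_t-h_t=\sum_f(q_{\tau_t}(f)-2q_t(f))_+\,(f-\ell)$. For $u>0$ we have $(u-2v)_+\le(u-v)^2/u$, and
\[
\sum_f\frac{(q_{\tau_t}(f)-q_t(f))^2}{q_{\tau_t}(f)}=e^{\rho_{\tau_t,t}}-1.
\]
Therefore
\[
\|h_t-g_t\|_\infty\le\sum_f\bigl(q_{\tau_t}(f)-2q_t(f)\bigr)_+\le\min\{1,\,e^{\rho_{\tau_t,t}}-1\}\le\tfrac32\rho_{\tau_t,t}.
\]
The last step uses $e^x-1\le x/\log2$ on $[0,\log2]$ and $1/\log2<3/2$. By \eqref{eq:move} and \eqref{eq:count},
\[
\E\sum_t\|h_t-g_t\|_\infty\le3\sum_t(\Phi_{\tau_t}-\Phi_t)=3\sum_s d_s\delta_s\le3\dmax\log|\F|.
\]
Lemma~\ref{lem:shift} gives
\[
\E[\Reg]\le\frac{KT}\gamma+\frac{\gamma R}2+6\dmax\log|\F|=\tfrac32\sqrt{KTR}+6\dmax\log|\F|,
\]
which completes the proof. \qed

\end{document}
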